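# Stable identification of a Lipschitz obstacle and its wavenumber: Hölder estimates from one analytic patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnafont, Caubet, Grima and Tridon showed that, in dimension three, the Robin-to-Dirichlet operator of the Helmholtz equation determines a penetrable Lipschitz obstacle and its wavenumber. We strengthen this to Hölder estimates, in every dimension $d\ge2$ and with data on an arbitrarily small part of the boundary. At fixed wavenumber, the shape is Hölder stable among arbitrary measurable sets near each point where the true boundary is analytic, however rough it is elsewhere. One analytic patch, such as a flat face, makes the wavenumber Hölder stable within any uniformly Lipschitz class. If the whole boundary is analytic, finitely many measurements give Hölder stability for both unknowns, and an error bound for the Kohn–Vogelius method follows.

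## 1 Introduction

### 1.1 Motivations

In radar and sonar imaging, one wants to know both where a target is and what it is made of. Bonnafont, Caubet, Grima and Tridon [1] recover a shape and a complex wavenumber together by minimizing a Kohn–Vogelius functional. Their identifiability result states that, for $d=3$, the full Robin-to-Dirichlet operator determines both. It gives no error bound for noisy data and does not cover the case $d=2$ of their experiments.

Uniqueness itself is well understood. It follows from the theory of bounded potentials, in higher dimensions [2, 3] and in the plane [4, 5], and local data can be handled as in [6]. We therefore study stability.

For inclusions of finite smoothness the known estimates are logarithmic [7, 8], and this is unavoidable [9, 10]. Better rates have been obtained by restricting both of the media that are compared. Lipschitz or Hölder estimates hold in finite-dimensional families [11, 12, 13], where finitely many measurements also suffice [12, 13, 14]. Analyticity improves the rate for pairs of sound-soft obstacles [15] and for potentials with an analytic difference [16]. On the other hand, one plane wave does not determine a penetrable obstacle, even a strictly convex analytic one [17].

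Here analyticity is required only of the true obstacle, and only on a piece of its boundary. The competing obstacles range over infinite-dimensional classes of rough sets. To our knowledge, Hölder estimates in this setting are new, as is their finite-measurement version for analytic obstacles.

The starting point is that the difference of two characteristic functions has a known sign on each side of the true boundary. It can therefore be measured by a test function that changes sign exactly there. This idea comes from the Markov moment problem, where Putinar [18] used it to prove Hölder estimates. Sign arguments also underlie the monotonicity method [19]. Our test functions must be combinations of products of solutions, vanish exactly on the interface, and be exponentially localized. We build them by the analytic WKB method of Sjöstrand [20] (see [21] for its use in the linearized Calderón problem), with a correction for the transmission conditions.

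Section 2 states the results. Section 3 gives examples and limitations, and Section 4 contains the proofs.

### 1.2 Notations and setting of the inverse problem

**Notations.** Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $\Gamma_{\rm m}$ a nonempty open subset of $\partial\mathcal D$. Functions in $L^2(\Gamma_{\rm m})$ are extended by zero. The background wavenumber satisfies $\operatorname{Im}k_2>0$ and $\operatorname{Re}k_2\ne0$. As in [1],
$$\mathfrak K_{\rm adm}=\{k\in\mathbb C:\ \operatorname{Re}k\,\operatorname{Re}k_2>0,\ \operatorname{Im}k>0\},$$
and $\mathcal U_{\rm adm}$ consists of the compact sets $\mathcal O\subset\mathcal D$ with Lipschitz boundary and $\mathcal D\setminus\mathcal O$ connected. We write $|E|$ for Lebesgue measure and $\|\cdot\|_*$ for the norm of the dual of $H^1(\mathcal D)$. Pairings are bilinear.

**Setting of the inverse problem.** For a measurable set $E\subset\mathcal D$, put $q_{E,k}=k_2^2+(k^2-k_2^2)\chi_E$. For $h\in H^{-1/2}(\partial\mathcal D)$, let $u\in H^1(\mathcal D)$ solve
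$$\Delta u+q_{E,k}u=0\ \text{ in }\mathcal D,\qquad \partial_{\rm n}u-ik_2u=h\ \text{ on }\partial\mathcal D,\tag{1.1}$$
and set $\Lambda_{E,k}h=u|_{\Gamma_{\rm m}}$. The transmission conditions are part of the weak formulation.

We fix a true pair $(\mathcal O,k_1)\in\mathcal U_{\rm adm}\times\mathfrak K_{\rm adm}$ with $\mathcal O\neq\emptyset$ and $k_1\ne k_2$. Both conditions are necessary for identifiability. We also fix $M>\max(1,|k_1|,|k_2|)$ and an arbitrarily small open ball $B_*$, centered on $\Gamma_{\rm m}$, with $B_*\cap\mathcal O=\emptyset$ and $B_*\cap\partial\mathcal D\subset\Gamma_{\rm m}$.

A *candidate* is a pair $(E,k)$ with $E\subset\mathcal D\setminus B_*$ measurable, $k$ in the closure of $\mathfrak K_{\rm adm}$, and $|k|\le M$. Its data error is
$$\varepsilon=\|\Lambda_{E,k}-\Lambda_{\mathcal O,k_1}\|_{L^2(\Gamma_{\rm m})\to L^2(\Gamma_{\rm m})}.$$
A candidate is *thick* if $E$ has perimeter at most $M$ and, for $0<r\le1$,
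$$|B(x,r)\cap E|\ge r^d/M\ \ (x\in E),\qquad |B(x,r)\setminus E|\ge r^d/M\ \ (x\notin E).\tag{1.2}$$
Any uniformly Lipschitz family satisfies these conditions for large $M$.

The positive constants $C,c,\alpha,\gamma$ may change from line to line. They may depend on everything that has been fixed, but never on the candidate.

## 2 Main results

### 2.1 Case of the local Robin-to-Dirichlet operator

Let $\Sigma\subset\partial\mathcal O$ be the closed set of points near which $\partial\mathcal O$ is not a real-analytic hypersurface. Let $\mathcal V$ be the connected component of $\mathcal D\setminus\Sigma$ containing $\mathcal D\setminus\mathcal O$. If each component of $\mathcal O$ has an analytic boundary point, then $\mathcal V=\mathcal D\setminus\Sigma$.

**Theorem 2.1.**

1. *For each compact $L\subset\mathcal D\setminus\mathcal O$ there are $C,\alpha>0$ such that every candidate satisfies $|k^2-k_2^2|\,|E\cap L|\le C\varepsilon^\alpha$. Moreover, $\varepsilon=0$ implies $k=k_1$ and $|E\triangle\mathcal O|=0$.*
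2. *For each compact $L\subset\mathcal V$ there are $C,\alpha>0$ such that every candidate satisfies*
$$|(E\triangle\mathcal O)\cap L|\le C\,(\varepsilon+|k-k_1|)^\alpha.\tag{2.1}$$
3. *Assume $\Sigma\ne\partial\mathcal O$. For each compact $L\subset\mathcal V$ there are $C,\alpha>0$ such that every thick candidate satisfies*
$$|k-k_1|+|(E\triangle\mathcal O)\cap L|\le C\varepsilon^\alpha.\tag{2.2}$$

The uniqueness statement in item 1 contains the identifiability result of [1] and its planar analogue. It relies on [2–5], and the contribution here lies in the estimates.

### 2.2 Case of finitely many measurements with uncertainties

Let $(h_j)_{j\ge1}$ be a sequence in $H^{-1/2}(\partial\mathcal D)$ whose closed linear span contains $L^2(\Gamma_{\rm m})$. Put
$$\varepsilon_N=\max_{j\le N}\|(\Lambda_{E,k}-\Lambda_{\mathcal O,k_1})h_j\|_{L^2(\Gamma_{\rm m})}.$$

**Theorem 2.2.** *If $\partial\mathcal O$ is analytic, there are $N\in\mathbb N$ and $C,\alpha>0$ such that every thick candidate satisfies*
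$$|k-k_1|+|E\triangle\mathcal O|\le C\varepsilon_N^\alpha.$$

Suppose that the observations $u^j_{\rm obs}\in H^{1/2}(\Gamma_{\rm m})$ differ from $\Lambda_{\mathcal O,k_1}h_j$ by at most $\delta$ in $L^2(\Gamma_{\rm m})$. Let $u^j_{\rm R}$ solve (1.1) with $h=h_j$. Let $u^j_{\rm D}$ solve the same problem with the condition on $\Gamma_{\rm m}$ replaced by $u=u^j_{\rm obs}$. The Kohn–Vogelius functional is
$$\mathcal K(E,k)=\frac12\sum_{j\le N}\int_{\mathcal D}|\nabla(u^j_{\rm D}-u^j_{\rm R})|^2.$$
The expected value minimized in [1] also has this form, with one term per Karhunen–Loève mode.

**Corollary 2.3.** *In the setting of Theorem 2.2, every thick candidate with $k\in\mathfrak K_{\rm adm}$ satisfies*
$$|k-k_1|+|E\triangle\mathcal O|\le C\big(\delta+\mathcal K(E,k)^{1/2}\big)^\alpha.$$

## 3 Examples and limitations

If $\mathcal O$ is a polygon or a polyhedron, $\Sigma$ consists of its vertices and, for $d=3$, its edges. Then (2.2) controls the wavenumber, and the shape outside any fixed neighborhood of $\Sigma$. The candidates need not be polyhedral.

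The kite used in [1] is analytic, so Corollary 2.3 applies to it. Within the thick class, the bound does not depend on the number of Fourier modes describing the candidate. Since $N$ is not explicit, this does not certify the four waves used in [1].

**Proposition 3.1.**

1. *If $L$ is a neighborhood of an analytic boundary point, (2.1) fails for every $\alpha>1/2$, even with $k=k_1$.*
2. *The wavenumber estimate in (2.2) fails if thickness is dropped.*
3. *For large $M$, there are admissible obstacles with $C^\infty$ boundary for which no estimate $|E\triangle\mathcal O|\le C\varepsilon^\alpha$ holds among smooth thick candidates with $k=k_1$.*

We make no claim about the shape at points of $\Sigma$. We also do not know whether an analytic patch is necessary for the wavenumber estimate.

## 4 Proofs

### 4.1 Proof of the well-posedness

Let $\mathcal Q$ be the set of $q\in L^\infty(\mathcal D)$ with $|q|\le M^2$ and $\operatorname{Re}k_2\operatorname{Im}q\ge0$. It is convex and weak-$*$ compact, and it contains the potentials of all candidates. Define $A_q:H^1(\mathcal D)\to H^1(\mathcal D)'$ by
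$$\langle A_qu,v\rangle=\int_{\mathcal D}(\nabla u\cdot\nabla v-quv)-ik_2\int_{\partial\mathcal D}uv.$$

**Lemma 4.1.** *For $q\in\mathcal Q$, the operator $A_q$ has a symmetric inverse $G_q$. The map $q\mapsto G_q$ is continuous from the weak-$*$ topology to the operator norm, and hence bounded.*

*Proof.* The operator $A_q$ is Fredholm of index zero. If $A_qu=0$, the imaginary part of $\langle A_qu,\bar u\rangle$ shows that $u=0$ on $\partial\mathcal D$. The zero extension of $u$ then solves the equation in $\mathbb R^d$, so it vanishes by unique continuation.

Products of two elements of the unit ball of $H^1$ form a relatively compact subset of $L^1$. Hence $q\mapsto A_q$ is continuous in the stated sense, and so is $q\mapsto G_q$. ∎

From now on,
$$q_1=q_{\mathcal O,k_1},\quad q=q_{E,k},\quad \sigma=q-q_1,\quad G_1=G_{q_1},\quad S=G_q-G_1,$$
and $\mu=k^2-k_2^2$, $\mu_1=k_1^2-k_2^2\neq0$. The number $\kappa=|\mu-\mu_1|$ is comparable to $|k-k_1|$. We have $\Lambda_{E,k}h=(G_qh)|_{\Gamma_{\rm m}}$. The resolvent identity $S=G_1\sigma G_q=G_q\sigma G_1$ gives
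$$\langle f,Sg\rangle=\int_{\mathcal D}\sigma\,G_1f\,G_1g+\langle\sigma G_1f,\,G_q(\sigma G_1g)\rangle.\tag{4.1}$$

### 4.2 Reminder on elliptic equations and propagation of the data

We use three known results. All potentials may be complex.

**(F1)** Let $\Omega$ be a bounded domain, $B\subset\Omega$ a ball, $\omega\Subset\Omega$ and $V\in L^\infty(\Omega)$. If $(\Delta+V)w=F$ and $\|w\|_{L^2(\Omega)}+\|F\|_{L^2(\Omega)}\le1$, then
$$\|w\|_{L^2(\omega)}\le C(\|w\|_{L^2(B)}+\|F\|_{L^2(\Omega)})^\gamma.$$
This follows from the Carleman estimate for $\Delta$, which absorbs $V$; see [22, 23].

**(F2)** Two bounded potentials on a ball of $\mathbb R^d$, $d\ge2$, are equal if their $H^1$ solutions have the same set of Cauchy data ([2, 3] and [5, Theorem 2.2]).

**(F3)** Let $\partial\mathcal O$ be analytic. Solutions of $(\Delta+q_1)u=0$ near $\mathcal O$ have analytic traces on $\partial\mathcal O$. Solutions of $(\Delta+k_1^2)v=0$ in $\mathcal O$ with analytic Dirichlet data are analytic up to the boundary. Both statements are cases of analytic boundary regularity for elliptic systems [24, Chapter 6], the first after reflection across the interface. Since $k_1^2\notin\mathbb R$, this Dirichlet problem is uniquely solvable, and its solution operator is bounded in $C^{1,1/2}$ norms [25, Section 8.11].

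Fix a ball $B_0\Subset B_*\cap\mathcal D$. For open $\omega\subset\mathcal D$, let $\varepsilon(\omega)=\|S\|_{L^2(\omega)\to L^2(\omega)}$. The next lemma propagates smallness in each variable of $S$ in turn, as in [7].

**Lemma 4.2.** *Let $\Omega\subset\mathcal D$ be a domain containing $B_0$, and let $\omega\Subset\Omega$. For $\|\ell\|_*\le1$,*
$$\|S\ell\|_{L^2(\omega)}\le C\big(\|S\ell\|_{L^2(\Gamma_{\rm m})}+\|\sigma\|_{L^1(\Omega)}\big)^\gamma.\tag{4.2}$$
*Moreover, $\varepsilon(\omega)\le C(\varepsilon+\|\sigma\|_{L^1(\Omega)})^\gamma$.*

*Proof.* Extend $w=S\ell$ by zero outside $\mathcal D$. Since $\sigma=0$ in $B_*$, every $\phi\in C_c^\infty(B_*)$ satisfies
$$\int w\,(\Delta+k_2^2)\phi=\int_{\Gamma_{\rm m}}w\,(\partial_{\rm n}\phi-ik_2\phi).$$
The right side defines an element of $H^{-2}(\mathbb R^d)$ of norm at most $C\|w\|_{L^2(\Gamma_{\rm m})}$. As $k_2^2\notin\mathbb R$, it equals $(\Delta+k_2^2)z$ with $\|z\|_{L^2}\le C\|w\|_{L^2(\Gamma_{\rm m})}$. Applying (F1) to $w-z$ in $B_*$, with a ball outside $\overline{\mathcal D}$, gives $\|w\|_{L^2(B_0)}\le C\|w\|^\gamma_{L^2(\Gamma_{\rm m})}$.

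In $\Omega$ we have $(\Delta+q_1)w=-\sigma G_q\ell$. The Hölder and Sobolev inequalities bound this in $L^2(\Omega)$ by $C\|\sigma\|_{L^1(\Omega)}^\gamma$. A second use of (F1) gives (4.2).

Taking $\ell\in L^2(\Gamma_{\rm m})$ bounds $S:L^2(\Gamma_{\rm m})\to L^2(\omega)$, and hence its transpose $S:L^2(\omega)\to L^2(\Gamma_{\rm m})$. Taking $\ell\in L^2(\omega)$ then gives the last assertion. ∎

### 4.3 Special solutions near an analytic interface

Consider an analytic hypersurface through $x_0\in\mathcal D$. Use analytic normal coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x_0$, where $t$ is the signed distance and the metric is Euclidean at the origin. We work where the Jacobian lies in $[1/2,2]$. Assume that $q_1$ equals a constant $q^\pm$ for $\pm t>0$. The case $q^+=q^-$ is allowed. Constants do not depend on the large parameter $p$.

**Lemma 4.3.** *Let $\lambda\in(0,1]$. On a neighborhood $U$ of $x_0$ there is a real function $\varphi$ with*
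$$\varphi(y,0)=-\lambda|y|^2,\qquad 1/2\le\partial_t\varphi\le2,$$
*such that the following holds with $W=e^{p\varphi}$. For large $p$ there are $u_0,u_1,v_0,v_1\in C^{1,1}(U)$, each satisfying*
$$|u|+p^{-1}|\nabla u|\le CW,\qquad |(\Delta+q_1)u|\le Ce^{-c_0p}W\tag{4.3}$$
*with $c_0>0$. The functions $P_0=u_0v_0$ and $P_1=\frac i2(u_1v_0-u_0v_1)$ satisfy*
$$|P_j-t^jW^2|\le C(|y|+|t|+p^{-1})\,|t|^jW^2,\qquad j=0,1.\tag{4.4}$$

*Proof.* **Step 1: the phase.** The Cauchy–Kovalevskaya theorem gives an analytic $\psi$ with
$$\nabla\psi\cdot\nabla\psi=0,\qquad\psi(y,0)=iy_1-\lambda|y|^2,\qquad\partial_t\psi(0)=1.$$
Put $\varphi=\operatorname{Re}\psi$ and $T=2\nabla\psi\cdot\nabla+\Delta\psi$. Then $e^{-p\psi}\Delta e^{p\psi}=\Delta+pT$.

**Step 2: the amplitude.** For $j\in\{0,1\}$, solve $Ta_0=0$ with $a_0(y,0)=y_1^j$. For $n\ge1$, solve
$$Ta_n=-(\Delta+q^-)a_{n-1},\qquad a_n(y,0)=0.$$
With $a_{-1}=0$, these equations read $\partial_ta_n=L_1a_n+L_2a_{n-1}$. Here $L_1$ has order one and contains no $\partial_t$, while $L_2$ has order two.

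Write $\ll$ for majorization of power series, and set
$$\xi=y_1+\dots+y_{d-1}+\Theta t,\qquad\Phi_n=n!\,(r-\xi)^{-n-1}.$$
Choose $r\le1$ so that the coefficients of $L_1,L_2$ are $\ll C(2r-\xi)^{-1}$ for $\Theta=1$, and hence for all $\Theta\ge1$. We have $\Phi_n\ll\Phi_{n+1}$ and $(2r-\xi)^{-1}\Phi_n\ll r^{-1}\Phi_n$. Therefore, with $C_1\ge1$ independent of $\Theta$,
$$f\ll\Phi_n\ \Rightarrow\ L_1f\ll C_1\Phi_{n+1},\qquad f\ll\Phi_{n-1}\ \Rightarrow\ L_2f\ll C_1\Theta^2\Phi_{n+1}.$$
Take $\Theta=2C_1$. Since $\partial_t\Phi_n=\Theta\Phi_{n+1}$ and $y_1^j\ll\Phi_0$, induction on $n$ and on the power of $t$ gives $a_n\ll\Theta^{2n}\Phi_n$. Thus $|a_n|\le C_2^{n+1}n!$ on a fixed complex neighborhood of the origin.

Set $a=\sum_{n\le p/(eC_2)}p^{-n}a_n$. On a smaller complex neighborhood,
$$a=a_0+O(1/p),\qquad a(y,0)=y_1^j,\qquad(\Delta+q^-+pT)a=O(e^{-c_0p}).\tag{4.5}$$

**Step 3: the transmission conditions.** For $t\ge0$ we solve
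$$(\Delta+q^++pT)b=f:=(q^--q^+)a,\qquad b=\partial_tb=0\ \text{ at }t=0.$$
This equation has the form $\partial_t^2b+\beta\,\partial_tb=\mathcal Bb+f$. Here $\beta=2p\,\partial_t\psi+O(1)$ and $\mathcal B=\mathcal B_2+p\mathcal B_1$, where $\mathcal B_i$ is an analytic operator of order $i$ in $y$, independent of $p$.

For $y$ in a small complex polydisc of radius $2\varrho\le1$, real $t\in[0,t_0]$ and large $p$, we have $\operatorname{Re}\beta\ge p$. The problem becomes $b=\mathcal I(\mathcal Bb+f)$, where
$$\mathcal If(y,t)=\int_0^t\Big(\int_s^te^{-\int_s^\tau\beta(y,\cdot)}\,d\tau\Big)f(y,s)\,ds.$$
The inner integral has modulus at most $\min(t-s,1/p)$.

We sum the Neumann series by Ovsyannikov's method. Fix $n\ge1$, $t_1\le t_0$ and $\eta=\varrho/n$. Use the supremum norm with weight $e^{-Ht/\eta}$ over $0\le t\le t_1$. By Cauchy's estimates, if the radius of the polydisc is reduced by $\eta$, then $\mathcal{IB}$ has norm at most
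$$C\int_0^\infty\Big(\frac\tau{\eta^2}+\frac1\eta\Big)e^{-H\tau/\eta}\,d\tau=C(H^{-2}+H^{-1}).$$
Fix $H$ so that this is at most $1/4$. On the polydisc of radius $\varrho$ we get
$$|(\mathcal{IB})^n\mathcal If(y,t_1)|\le C4^{-n}e^{nHt_1/\varrho}\,t_1^2.$$
Decrease $t_0$ so that $e^{Ht_0/\varrho}\le2$. The series then converges to a solution with $|b|\le Ct^2$, uniformly in $p$.

On a smaller polydisc, $|\nabla_yb|\le C$ and $|\mathcal Bb|\le Cp$. Hence $|\partial_tb|\le Cp\int_0^te^{-p(t-s)}ds\le C$. Extend $b$ by zero to $t<0$. Then $u_j=e^{p\psi}(a+b)$ is $C^{1,1}$ and satisfies (4.3). Define $v_j$ in the same way from the phase $\bar\psi$, keeping the same $q^\pm$.

**Step 4: the products.** Let $a^{(j)}$ and $\tilde a^{(j)}$ be the amplitudes from Step 2 for $u_j$ and $v_j$. They are bounded in $C^2$, and (4.5) gives (4.4) for $j=0$.

The function $a^{(1)}\tilde a^{(0)}-a^{(0)}\tilde a^{(1)}$ vanishes identically at $t=0$. At the origin, the transport equations give $\partial_ta^{(1)}=-i+O(1/p)$ and $\partial_t\tilde a^{(1)}=i+O(1/p)$. This function therefore equals $t\,(-2i+O(|y|+|t|+1/p))$. The corrections $b$ contribute $O(t^2)$, which proves (4.4) for $j=1$. ∎

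Take $\zeta_0\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-\frac12,\frac12]$, and put
$$\zeta=\zeta_0(|y|/R)\,\zeta_0(t/R^3),\qquad\omega=\{|y|<R,\ R^3/4<t<R^3\}.$$

**Lemma 4.4.** *For each sufficiently small $R$ there are $C,c,p_0$ such that, for every candidate, $p\ge p_0$ and $j\in\{0,1\}$,*
$$\Big|\int\sigma t^j\zeta^2W^2\Big|\le\frac12\int|\sigma||t|^j\zeta^2W^2+Ce^{Cp}\varepsilon(\omega)+Ce^{-cp}.\tag{4.6}$$

*Proof.* Let $u,v$ be two of the functions of Lemma 4.3. On $\operatorname{supp}\zeta$ we have $\varphi\le2R^3\le c_0/2$. On $\operatorname{supp}\nabla\zeta\setminus\omega$, either $|y|\ge R/2$ or $t\le-R^3/2$, so $\varphi\le-R^3/4$ for small $R$.

Splitting $-(\Delta+q_1)(\zeta u)$ into its parts inside and outside $\omega$ therefore gives
$$G_1f=\zeta u+O_{H^1}(e^{-cp}),\qquad f\in L^2(\omega),\quad\|f\|_{L^2}\le Ce^{Cp}.$$
The same holds for $v$. Put $X=\big\||\sigma|\zeta W\big\|_*$. Taking the modulus does not increase the $H^1$ norm, so (4.3) bounds $\|\sigma\zeta u\|_*$ and $\|\sigma\zeta v\|_*$ by a multiple of $X$. Then (4.1) yields
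$$\Big|\int\sigma\zeta^2uv\Big|\le C'X^2+Ce^{Cp}\varepsilon(\omega)+Ce^{-cp}.\tag{4.7}$$
Here and below, $C'$ denotes constants that are also independent of $R$.

To absorb $X^2$, we first show that for each fixed $y$,
$$\Big(\int|\sigma|\zeta W\,dt\Big)^2\le C'\int|\sigma||t|\zeta^2W^2\,dt.\tag{4.8}$$
On $R^3/2\le|t|\le R^3$ this follows from the Cauchy–Schwarz inequality, since $|\sigma|\le2M^2$. On the remaining range, $\zeta$ does not depend on $t$. Divide that range at $-1/p$ and $0$. For each resulting interval $I$,
$$\Big(\int_I|\sigma|W\Big)^2\le4M^2\int_I|\sigma(t)|W(t)\Big(\int_{I(t)}W\Big)dt,$$
where $I(t)$ is the part of $I$ on one chosen side of $t$. On the two intervals adjacent to $0$, choose the part between $0$ and $t$, so that $\int_{I(t)}W\le e^2|t|W(t)$. On the third, choose the part to the left of $t$, so that $\int_{I(t)}W\le2W(t)/p\le2|t|W(t)$. This proves (4.8).

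Let $Q=\{|y|<R,\ |t|<R\}$ and $\|\phi\|_{H^1(\mathcal D)}\le1$. Sobolev embedding gives $\int_Q|\phi|^2\le C'R^{4/3}$ in every dimension $d\ge2$. Hence
$$\int_{|y|<R}\sup_{|t|<R}|\phi|^2\,dy\le C'\int_Q\big(R^{-1}|\phi|^2+R|\nabla\phi|^2\big)\le C'R^{1/3}.$$
With (4.8), this gives $X^2\le C'R^{1/3}\int|\sigma||t|\zeta^2W^2$. Insert this into (4.7), and use (4.4) and $|t|\le|t|^j$. Taking $R$ small and then $p$ large proves (4.6). ∎

### 4.4 Proofs concerning the shape and the uniqueness

We prove items 1 and 2 of Theorem 2.1. Fix a family of candidates. Call a point of $\mathcal D$ *stable* if it has a neighborhood on which $\|\sigma\|_{L^1}\le C\varepsilon^\gamma$ throughout the family. Stable points form an open set containing $\overline{B_0}$. Let $\mathcal G$ be its component containing $B_0$. By Lemma 4.2,
$$\varepsilon(\omega)\le C\varepsilon^\gamma\quad\text{for each }\omega\Subset\mathcal G.\tag{4.9}$$

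**Crossing a hypersurface.** In the setting of Section 4.3, suppose that the side $t>0$ lies in $\mathcal G$ near $x_0$. Suppose also that, for some $j\in\{0,1\}$ and each candidate of the family, $\sigma t^j$ is a complex multiple of a nonnegative function on a fixed neighborhood of $x_0$. We claim that $x_0\in\mathcal G$.

Indeed, the first term on the right of (4.6) can now be absorbed. On a neighborhood $U'$ of $x_0$ we have $\zeta=1$ and $2\varphi\ge-c/2$, so
$$\int_{U'}|\sigma||t|^j\le Ce^{Cp}\varepsilon^\gamma+Ce^{-cp/2}\qquad(p\ge p_0).$$
For small $\varepsilon>0$, take $p$ to be a small multiple of $|\log\varepsilon|$. If $\varepsilon=0$, let $p\to\infty$. In all cases the integral is at most $C\varepsilon^{\gamma'}$ for some $\gamma'>0$. If $j=1$, we also use $\int_{U'}|\sigma|\le Cs+s^{-1}\int_{U'}|\sigma||t|$ and optimize in $s>0$. Thus $x_0$ is stable. Since it lies in $\overline{\mathcal G}$, it belongs to $\mathcal G$.

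**Filling a component.** Let $\mathcal W$ be a component of $\mathcal D\setminus\partial\mathcal O$ that meets $\mathcal G$, and on which each $\sigma$ is a complex multiple of a nonnegative function. Then $\mathcal W\subset\mathcal G$. Otherwise, some open ball in $\mathcal W\cap\mathcal G$ has a boundary point $x_0\in\mathcal W\setminus\mathcal G$. The claim, applied to its sphere with $j=0$, gives a contradiction.

**The estimates.** First take the family of all candidates. Outside $\mathcal O$ we have $\sigma=\mu\chi_E$, so $\mathcal D\setminus\mathcal O\subset\mathcal G$. This proves the estimate in item 1 and shows that
$$\varepsilon(\omega)\le C\varepsilon^\gamma\quad\text{for each }\omega\Subset\mathcal D\setminus\mathcal O\text{ and all candidates.}\tag{4.10}$$

Next take the candidates with $k=k_1$. Near a point of $\partial\mathcal O\setminus\Sigma$, with $t>0$ outside $\mathcal O$, we have $t\sigma=\mu_1|t|\chi_{E\triangle\mathcal O}$. The claim with $j=1$ gives $\partial\mathcal O\setminus\Sigma\subset\mathcal G$. Inside $\mathcal O$ we have $\sigma=-\mu_1\chi_{\mathcal O\setminus E}$, so every interior component adjacent to such a point lies in $\mathcal G$.

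Hence $\mathcal V\subset\mathcal G$, which is (2.1) for $k=k_1$. The general case follows from $\|\Lambda_{E,k}-\Lambda_{E,k_1}\|\le C|k-k_1|$.

**Uniqueness.** Let $\varepsilon=0$. Then $\sigma=0$ outside $\mathcal O$. Extend both potentials by $k_2^2$ to a ball containing $\overline{\mathcal D}$, and let $u$ be an $H^1$ solution for $q_1$ there.

Take $\chi\in C_c^\infty(\mathcal D)$ equal to $1$ near $\mathcal O$. Then $\chi u=G_1f$, with $f\in L^2$ compactly supported in $\mathcal D\setminus\mathcal O$. By (4.10), $Sf=0$ outside $\mathcal O$. Thus $u+Sf$, which equals $(1-\chi)u+G_qf$ in $\mathcal D$, is a solution for $q$ with the same Cauchy data as $u$.

The same argument applies with $q$ and $q_1$ exchanged. By (F2), $\mu\chi_E=\mu_1\chi_{\mathcal O}$ almost everywhere. Hence $k=k_1$ and $|E\triangle\mathcal O|=0$. ∎

### 4.5 Proof concerning the wavenumber

By (2.1), item 3 of Theorem 2.1 reduces to $\kappa\le C\varepsilon^\alpha$.

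Sets of bounded perimeter in $\mathcal D$ are relatively compact in $L^1$. Lemma 4.1 and uniqueness therefore show that $\kappa\to0$ as $\varepsilon\to0$, uniformly over thick candidates. So we may assume that $\kappa$ is small and that $\varepsilon<\kappa$.

We separate a change of wavenumber from a change of shape by using two weights with different decay rates in depth. Fix $x_0\in\partial\mathcal O\setminus\Sigma$, with $t>0$ outside $\mathcal O$, and let $A\ge4$. Let $W_1$ be the weight of Lemma 4.3 with $\lambda=1$ and parameter $p$. Let $W_2$ be the weight with $\lambda=1/A$ and parameter $Ap$. Both equal $e^{-p|y|^2}$ at $t=0$, and the bounds on $\partial_t\varphi$ give
$$W_1\le e^2W_2\quad\text{for }t\ge-1/(Ap).\tag{4.11}$$
Take $R$ small enough for both weights, and set
$$I_i=\int_{\mathcal O}|t|\zeta^2W_i^2,\qquad J_i=\int_{E\triangle\mathcal O}|t|\zeta^2W_i^2.$$
For $t<0$ we have $W_1^2\ge e^{-2p|y|^2-4p|t|}$ and $W_2^2\le e^{-2p|y|^2-Ap|t|}$. For large $p$ it follows that
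$$I_1\ge c_d\,p^{-(d+3)/2},\qquad I_2\le C_d\,A^{-2}p^{-(d+3)/2},$$
where $c_d,C_d$ depend only on $d$. Fix $A$, before $R$, so that $9e^4I_2\le I_1/2$.

Near $x_0$,
$$t\sigma=\mu|t|\chi_{E\triangle\mathcal O}-(\mu-\mu_1)|t|\chi_{\mathcal O}.$$
Put $\mathcal R=Ce^{Cp}\varepsilon^\gamma+Ce^{-cp}$. Then (4.6) and (4.10) give $\big||\mu|J_i-\kappa I_i\big|\le\frac12(|\mu|J_i+\kappa I_i)+\mathcal R$. In particular,
$$\kappa I_1\le3|\mu|J_1+2\mathcal R,\qquad|\mu|J_2\le3\kappa I_2+2\mathcal R.\tag{4.12}$$

Let $x\in(\mathcal O\setminus E)\cap\operatorname{supp}\zeta$. The ball $B(x,|t(x)|)$ lies in $\mathcal O$ and in a fixed compact subset of $\mathcal V$. By (1.2) and (2.1), $|t(x)|^d\le C\kappa^\alpha$. Hence (4.11) gives $J_1\le e^4J_2$ whenever $p_0\le p\le c\kappa^{-\alpha/d}$.

For these $p$, (4.12) yields $\kappa I_1\le9e^4\kappa I_2+C\mathcal R$, and so $\kappa I_1\le C\mathcal R$. Absorbing the power of $p$ into the exponentials, we get
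$$\kappa\le Ce^{C_3p}\varepsilon^\gamma+Ce^{-c_3p}.$$
The value $p=(2/c_3)|\log\kappa|$ lies in the permitted range when $\kappa$ is small. It gives $\kappa\le C\kappa^{-2C_3/c_3}\varepsilon^\gamma+C\kappa^2$. Absorbing the last term gives $\kappa^{1+2C_3/c_3}\le C\varepsilon^\gamma$, which completes the proof of Theorem 2.1. ∎

### 4.6 Proofs for finitely many measurements with uncertainties

Now $\partial\mathcal O$ is analytic, and $t$ is the signed distance to it, positive outside. Let $\mathcal H$ be the span of the fields $G_1h_j$. Let $\mathcal P$ be the span of the products $uv$, where $u\in\mathcal H$ and $v$ solves $(\Delta+q_1)v=0$ in some neighborhood of $\mathcal O$. All these functions are $C^{1,1/2}$ near $\mathcal O$.

**Lemma 4.5.** *Every $F\in C^\infty(\mathbb R^d)$ is a limit in $C^1(\mathcal O)$ of elements of $\mathcal P$. If $F$ vanishes on $\partial\mathcal O$, they can be chosen to vanish there too.*

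*Proof.* A solution of $(\Delta+k_1^2)v=0$ that is analytic up to $\partial\mathcal O$ extends to a solution for $q_1$ near $\mathcal O$. To see this, solve the analytic Cauchy problem for $\Delta+k_2^2$ on the outer side.

Any solution $v$ for $q_1$ near $\mathcal O$ is a limit in $C^{1,1/2}(\mathcal O)$ of elements of $\mathcal H$, by the following Runge argument. Take $\Omega=\{t<s\}$ with $s>0$ small, so that $\mathcal D\setminus\overline\Omega$ is connected. If $f\in L^2(\Omega)$ annihilates $\mathcal H$, then $G_1f$ has zero Cauchy data on $\Gamma_{\rm m}$. It therefore vanishes outside $\overline\Omega$, and Green's formula gives $\int fv=0$. So $v$ is a limit in $L^2(\Omega)$, and interior estimates improve the convergence.

For $\xi\in\mathbb R^d$, choose $\theta\in\mathbb C^d$ with $\theta\cdot\xi=0$ and $\theta\cdot\theta=k_1^2-|\xi|^2/4$. Then $e^{i\xi\cdot x}$ is the product of the two solutions $e^{i(\xi/2\pm\theta)\cdot x}$ of $(\Delta+k_1^2)v=0$. Using Fourier series, we thus find $P\in\mathcal P$ arbitrarily close to $F$ in $C^{1,1/2}(\mathcal O)$.

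Suppose $F=0$ on $\partial\mathcal O$. By approximating $e^{ik_1x_1}$, fix $u_*\in\mathcal H$ with no zero in $\mathcal O$. Solve $(\Delta+k_1^2)v=0$ in $\mathcal O$ with boundary value $P/u_*=(P-F)/u_*$. By (F3), $v$ is analytic up to the boundary and $\|v\|_{C^1}\le C\|P-F\|_{C^{1,1/2}}$. Hence $P-u_*v$ belongs to $\mathcal P$, vanishes on $\partial\mathcal O$, and approximates $F$. ∎

*Proof of Theorem 2.2.* Suppose the theorem fails. Then for each $n$ there is a thick candidate, with set $E_n$ and contrast $\mu_n$, whose total error $D_n$ exceeds $n\varepsilon_n^{1/n}$. Here $D_n$ is the left side of the asserted estimate, and $\varepsilon_n$ is the error of this candidate on the first $n$ inputs.

Since $D_n$ is bounded, $\varepsilon_n\to0$. Compactness and uniqueness give $D_n\to0$. By (1.2), $E_n\triangle\mathcal O\subset\{|t|\le s_n\}$ with $s_n\to0$. Put
$$J_n=\int_{E_n\triangle\mathcal O}|t|,\qquad\kappa_n=|\mu_n-\mu_1|,\qquad m_n=(J_n+\kappa_n)^{1/2}>0.$$
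A subset of a normal line of length $l$ has $\int|t|\,dt\ge l^2/4$. Together with the Cauchy–Schwarz and one-dimensional Sobolev inequalities, this gives
$$D_n\le Cm_n,\qquad\int|\sigma_n||\phi|\le Cm_n\|\phi\|_{L^2}^{1/2}\|\phi\|_{H^1}^{1/2}.\tag{4.13}$$
As $m_n\to0$ and $\varepsilon_n\le(Cm_n/n)^n$, we have $\varepsilon_n^\gamma=o(m_n^2)$ for every $\gamma>0$.

Fix a product $uv\in\mathcal P$, with $u=G_1h\in\mathcal H$. Take a cutoff $\chi$ equal to $1$ near $\mathcal O$, and write $\chi v=G_1g$ with $g$ compactly supported in $\mathcal D\setminus\mathcal O$. For large $n$, $\sigma_n$ vanishes on a fixed domain $\Omega\Subset\mathcal D\setminus\mathcal O$ containing $B_0$ and $\operatorname{supp}g$. By (4.2), $\langle g,S_nh\rangle=O(\varepsilon_n^\gamma)$. Multiplication by $\chi u$ or $\chi v$ is bounded on $H^1$, so (4.1) gives
$$\int\sigma_nP=o(m_n^2)+O(\|\sigma_n\|_*^2)\quad\text{for each }P\in\mathcal P.\tag{4.14}$$

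By (4.13), the right side is $O(m_n^2)$, and $\sigma_n/m_n$ is bounded in $L^1$. Its support lies in $\{t\le s_n\}$. Lemma 4.5 therefore gives $\int\sigma_nF=o(m_n)$ for every smooth $F$. The unit ball of $H^1$ has arbitrarily fine finite $L^2$ nets made of smooth elements of that ball. Using (4.13) again, we obtain $\|\sigma_n\|_*=o(m_n)$. Thus the right side of (4.14) is $o(m_n^2)$.

If $P\in\mathcal P$ vanishes on $\partial\mathcal O$, then $P=t(\partial_{\rm n}P+o(1))$ as $t\to0$, with $\partial_{\rm n}P$ evaluated at the nearest boundary point. Hence
$$\mu_n\int_{E_n\triangle\mathcal O}|t|\,\partial_{\rm n}P+(\mu_n-\mu_1)\int_{\mathcal O}P=o(m_n^2).$$
First apply Lemma 4.5 to a function equal to $t$ near $\partial\mathcal O$. We get $P$ with $\operatorname{Re}\partial_{\rm n}P\ge1/2$. Since $\mu_n\to\mu_1\ne0$,
$$J_n\le C_4\kappa_n+o(m_n^2).$$
Next apply it to a function of integral $1$ supported inside $\mathcal O$. For any $\eta>0$, we get $P$ with $|\partial_{\rm n}P|\le\eta$ and $|\int_{\mathcal O}P|\ge1/2$. Thus
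$$\kappa_n\le4M^2\eta J_n+o(m_n^2).$$
With $4M^2\eta C_4<1$, the two inequalities give $m_n^2=o(m_n^2)$, a contradiction. ∎

*Proof of Corollary 2.3.* Put $w=u^j_{\rm D}-u^j_{\rm R}$, and fix $\phi\in C_c^\infty(B_0)$ of integral $1$. Then $k_2^2\int w\phi=\int\nabla w\cdot\nabla\phi$. The Poincaré and trace inequalities give $\|w\|_{L^2(\Gamma_{\rm m})}\le C\|\nabla w\|_{L^2(\mathcal D)}$. Therefore $\varepsilon_N\le\delta+C\mathcal K^{1/2}$, and Theorem 2.2 applies. ∎

### 4.7 Proof of Proposition 3.1

Every measurable function with values in $[0,1]$ is a weak-$*$ limit of characteristic functions. By Lemma 4.1, the corresponding data converge in norm.

**Item 1.** Let $\rho$ equal $1/2$ on the box $\{|y|<R,\ |t|<s\}$ at the analytic point, and $\chi_{\mathcal O}$ elsewhere. For $q=k_2^2+\mu_1\rho$, the difference $\sigma$ is odd in $t$ and $\|\sigma\|_*\le Cs$. The fields $G_1h$ with $\|h\|_{L^2}\le1$ are bounded in $C^1$ near the box. Both terms of (4.1) are therefore $O(s^2)$. Approximating $\rho$ gives candidates with $\varepsilon\le Cs^2$ and $|(E\triangle\mathcal O)\cap L|\ge cs$. Let $s\to0$.

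**Item 2.** Take $\theta<1$ close to $1$, and $k$ close to $k_1$ with $k^2-k_2^2=\mu_1/\theta$. If $\chi_{E_n}\to\theta\chi_{\mathcal O}$ weak-$*$, then $\varepsilon\to0$, although $k\neq k_1$.

**Item 3.** We combine the counting argument of [9, 10] with Baire's theorem. Fix a ball $B$ of radius $2r$ with $\overline B\subset\mathcal D\setminus B_*$. Let $\mathcal X$ be the open set of real $f\in C^\infty(\mathbb S^{d-1})$ with $\|f-r\|_{C^1}<r/2$. Let $\mathcal O_f\subset B$ be the star-shaped obstacle with radial function $f$, and $\Lambda_f=\Lambda_{\mathcal O_f,k_1}$. These obstacles are uniformly Lipschitz. The sets
$$\mathcal X_n=\{f\in\mathcal X:\ |\mathcal O_f\triangle\mathcal O_g|\le n\|\Lambda_f-\Lambda_g\|^{1/n}\ \text{ for all }g\in\mathcal X\}$$
are closed in $\mathcal X$. It suffices to show that each has empty interior.

Otherwise, some $\mathcal X_n$ contains all smooth functions in a $C^m$ ball. Add to its center any subfamily of $N$ disjoint bumps of radius $c/N$ and height $cN^{-m}$. This produces $2^N$ elements of $\mathcal X_n$, whose obstacles differ pairwise in measure by at least $cN^{-m-d+1}$. For large $N$, their operators are then $N^{-a}$-separated, with $a$ independent of $N$.

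Formula (4.1), with the empty obstacle as reference, gives $\Lambda_f-\Lambda_\emptyset=Z^{\mathsf T}T_fZ$. Here $Zh=(G_{k_2^2}h)|_B$, and the $T_f$ are uniformly bounded on $L^2(B)$. Since $Z$ is bounded into every $H^l(B)$, it has approximations $Z_N$ of rank at most $N^{1/4}$ whose error decays faster than every power of $N$.

The operators $Z_N^{\mathsf T}T_fZ_N$ are therefore bounded and $N^{-a}/2$-separated, in a space of complex dimension at most $\sqrt N$. Comparing volumes gives $2^N\le(CN^a)^{2\sqrt N}$, which is false for large $N$. ∎
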